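\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\es}{\varnothing}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\sloppy

\title{A Threshold for Truncated Berlekamp-Massey Gates in Constant-Depth Arithmetic Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reverse Berlekamp-Massey algorithm of Yu and Loeliger computes partial
inverses modulo $m(x)$. Truncate it so that it gives up on the top fraction
$\delta$ of the possible output degrees. We prove that, over large fields of
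characteristic other than two, arithmetic circuits of polynomial size and
constant depth cannot solve the key equation for arbitrary syndromes even with
calls to the truncated algorithm, to modular inversion, and to Reed-Solomon
error location. This holds whenever $\delta=\nu^{-o(1)}$ for moduli of degree
$\nu$. For $\delta=\nu^{-\gamma}$ with any fixed $\gamma>0$, one call suffices.
\end{abstract}

\section{Introduction}

This paper gives a lower bound for the following problem of Yu and
Loeliger~\cite{YL}.

\begin{trivlist}\item{}{\bfseries Partial-Inverse Problem:}
Given $b(x),m(x)\in F[x]$ with $\deg b<\deg m$ and an integer $d$ with
$1\le d\le\deg m$, find a nonzero $\Lambda(x)\in F[x]$ of least degree with
\begin{equation}\label{eq:pi}
\deg(b\Lambda \bmod m)<d.
\end{equation}
\end{trivlist}

It is shown in \cite{YL} that the solution is unique up to scaling, that
\begin{equation}\label{eq:max}
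\deg\Lambda\le\deg m-d,
\end{equation}
and that it can be found by a reversed form of the Berlekamp-Massey algorithm
\cite{Massey}. These facts hold over every field. The applications in
\cite{YL} are inversion modulo $m(x)$ and the location of errors in
Reed-Solomon codes and polynomial remainder codes.

That algorithm is sequential, and one may ask how far it can be parallelized.
In zero or large characteristic, Andrews and Wigderson \cite{AW} compute
modular inverses and greatest common divisors by arithmetic circuits of
polynomial size and constant depth; see \cite{BKRRSS} for greatest common
divisors in small characteristic. In contrast, Ferman \cite{Ferman} proved
that, in characteristic zero, no such circuits compute the extended Euclidean
scheme or Pad\'e approximants, which are partial inverses. (He reports that
Andrews and Wigderson found his main result independently.) His proof is a
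reduction to the depth hierarchy of Limaye, Srinivasan, and Tavenas \cite{LST}.

We show that a lower bound survives when almost the whole problem is given away.
A \emph{$\delta$-truncated gate} returns the solution whenever
\begin{equation}\label{eq:trunc}
\deg\Lambda\le(1-\delta)(\deg m-d).
\end{equation}
For example, with $\delta=0.002$, one gate finds the shortest recurrence of any
sequence of even length whose linear complexity is at most $49.9\%$ of that
length. Over large fields of characteristic other than two, we prove that
polynomial-size circuits of constant depth cannot get from there to $50\%$,
even if they also have gates for both applications in \cite{YL}. The bound
holds as long as $\delta=\nu^{-o(1)}$ for gates with $\deg m=\nu$, and it is
false for $\delta=\nu^{-\gamma}$ with any fixed $\gamma>0$. Over large fields
of characteristic two, we prove instead that even untruncated gates do not give
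such circuits for iterated products of $3\times3$ matrices.

The rank measure and the hard polynomial below are those of \cite{LST}, and the
treatment of products in small characteristic is close to that of Forbes
\cite{Forbes}. The main new step is Lemma~\ref{lem:trunc}. A gate with output
degree $t$ implicitly forms nested sums of about $t$ terms, each of which could
raise the measure by a factor of $t$. The lemma shows that the equations left
over by (\ref{eq:trunc}) reduce this factor to the order of $1/\delta$.

Section~\ref{sec:remarks} describes the circuits. Section~\ref{sec:bound}
states the lower bounds, and Section~\ref{sec:key} derives the threshold.
The proofs occupy Sections \ref{sec:elements} and~\ref{sec:proof}, and the
appendix deals with characteristic two.

As for notation, $[D]=\{1,\ldots,D\}$, and $K[x]_{<k}$ is the space of
polynomials of degree less than $k$. The degree of a rational function is that
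of its numerator minus that of its denominator. For $b=0$, the solution is
$\Lambda=1$. Closures are taken in the Zariski topology.

\section{Remarks}\label{sec:remarks}

\subsection{The Circuits}

A \emph{$\delta$-circuit} over $F$, where $0\le\delta\le1$, may use constants,
linear combinations and products of any fan-in, quotients (with $u/0=0$), and
zero tests with output $0$ or $1$. It may also use the three gates below. Each
has fixed parameters $\nu$ and $d$, and acts on a polynomial $b$ of degree less
than $\nu$ and a monic polynomial $m$ of degree $\nu$. Unless stated otherwise,
polynomials enter and leave as lists of coefficients.
\begin{itemize}
\item An \emph{inversion gate} returns $b^{-1}\bmod m$ if $\gcd(b,m)=1$.
\item A \emph{locator gate} returns the monic solution $\Lambda$ if $\Lambda$
divides $m$. Here $m$ is either a fixed element of $F[x]$ or enters as the list
of its roots.
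\item A \emph{$\delta'$-truncated gate}, for any $\delta'\in[\delta,1]$, returns
the monic solution $\Lambda$ if $\deg\Lambda\le(1-\delta')(\nu-d)$.
\end{itemize}
A gate whose condition fails returns zero. The \emph{size} of a circuit is the
number of its inputs plus the number of input and output lines of all gates.
The \emph{depth} is the largest number of gates on a path. A circuit
\emph{solves} the problem for fixed $m$ and $d$ if it maps every $b$ over $F$ to
the coefficients $\Lambda_0,\ldots,\Lambda_{\deg m-d}$ of a solution, with any
scaling.

\subsection{General Remarks}

\begin{enumerate}
\item Zero tests simulate the selection gates of \cite{Ferman} in constant
depth.
\item A locator gate finds the error locator polynomial of a Reed-Solomon code
up to the full radius of half the minimum distance, even if the evaluation
points are inputs \cite[Sec.~IV]{YL}. It also finds the error factor polynomial
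of a fixed polynomial remainder code within the radius of \cite[Appendix]{YL}.
\item By (\ref{eq:max}), a $0$-truncated gate always answers.
\item Write $b/m=\sum_{j\ge0}S_jx^{-j-1}$. Then (\ref{eq:pi}) is equivalent to
\begin{equation}\label{eq:hankel}
\sum_i\Lambda_iS_{i+j}=0,\qquad 0\le j<\deg m-d.
\end{equation}
For fixed $m$, the first $\deg m$ of the $S_j$ are independent linear forms in
the coefficients of $b$.
\end{enumerate}

\section{The Lower Bounds}\label{sec:bound}

\begin{theorem}\label{thm:main}
For all positive integers $\Delta$ and $C$, there are positive constants
$\varepsilon$, $C'$, $\tau_0$ with the following property. Let $F$ be a field
of characteristic other than two, let $m\in F[x]$ have degree $n$, let
$1\le d\le n$, and put
\[
\tau=\min\{d-1,\;n-d\}.
\]
If $\tau\ge\tau_0$, $|F|\ge\tau^{C'}$, and $\delta\ge\tau^{-\varepsilon}$, then
no $\delta$-circuit of depth at most $\Delta$ and size at most $\tau^C$ solves
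the Partial-Inverse Problem for $m$ and $d$.
\end{theorem}

The modulus is arbitrary, and the field may be finite or infinite. In
particular, the theorem covers the moduli $x^n$ and $x^n-1$, for which the
algorithm of \cite{YL} is simplest.

\begin{theorem}\label{thm:imm}
For all positive integers $\Delta$ and $C$, there are positive constants
$\varepsilon$, $C'$, $N_0$ with the following property. Let $N\ge N_0$, let $F$
be any field with $|F|\ge N^{C'}$, and let $\delta\ge N^{-\varepsilon}$. Then no
$\delta$-circuit over $F$ of depth at most $\Delta$ and size at most $N^C$
computes the product of $N$ matrices of size $3\times3$. If $F$ has
characteristic two, this holds also for $\delta=0$.
\end{theorem}

\section{The Threshold for the Key Equation}\label{sec:key}

Some lower bound on $\delta$ is necessary, for a simple reason.

\begin{proposition}\label{prop:pad}
Let $\Lambda$ be the solution for $b$, $m$, $d$, let $n=\deg m$, and let
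$k\ge2$. Then $\Lambda(x^k)$ is the solution for $b(x^k)$, $m(x^k)$,
$k(d-1)+1$, and this instance satisfies (\ref{eq:trunc}) with $\delta=1/(2n)$.
\end{proposition}

\begin{IEEEproof}
A polynomial $\sum_{j<k}x^jP_j(x^k)$ leaves the remainder
$\sum_{j<k}x^jR_j(x^k)$, where $R_j=bP_j\bmod m$. If this remainder has degree
at most $k(d-1)$, then every $P_j$ satisfies (\ref{eq:pi}). Hence no nonzero
candidate has degree less than $k\deg\Lambda$, and $\Lambda(x^k)$ is a
candidate of that degree. Its degree is at most $k(n-d)$, while the right side
of (\ref{eq:max}) becomes $k(n-d)+k-1\le kn$. The relative gap is therefore at
least $(k-1)/(kn)\ge1/(2n)$.
\end{IEEEproof}

The standard key equation with $2n$ arbitrary syndromes is the case
$m=x^{2n}$, $d=n$.

\begin{corollary}[Threshold]\label{cor:threshold}
Let $F$ be infinite of characteristic other than two. Consider circuits in
which a truncated gate with a modulus of degree $\nu$ is
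$\delta(\nu)$-truncated, where $0<\delta(\nu)\le1$.
\begin{enumerate}
\item If $\delta(\nu)\le\nu^{-\gamma}$ for some $\gamma>0$ and all large $\nu$,
then one gate of size $n^{O(1)}$ solves the standard key equation.
\item If $\delta(\nu)=\nu^{-o(1)}$, then no circuits of constant depth and size
$n^{O(1)}$ solve it.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For the first part, apply Proposition~\ref{prop:pad} with a large enough
$k=O(n^{1/\gamma})$. For the second part, $\tau=n-1$. For any $C$ and
$\varepsilon>0$ and large $\tau$, we have $\delta(\nu)\ge\tau^{-\varepsilon}$
for all $\nu\le\tau^C$, so Theorem~\ref{thm:main} applies.
\end{IEEEproof}

Over such fields, the two parts together show that $\nu^{-\gamma}$-truncated
gates have no ordinary circuits of polynomial size and constant depth. Thus the
gates in Theorem~\ref{thm:main} cannot be removed by simulation.

\section{Key Elements of the Proof}\label{sec:elements}

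\subsection{The Generic Run}

All gates make sense over extension fields of $F$. The \emph{generic run} of a
circuit with $n$ inputs is its run over $F(z)$ on indeterminates
$z=(z_1,\ldots,z_n)$.

\begin{lemma}\label{lem:generic}
For a circuit of size $s$ and depth $\Delta$, there is a nonzero $Q\in F[z]$
such that every wire of the generic run has the form $P/Q$ with
$\deg P,\deg Q\le s^{O(\Delta)}$. At every point of $F^n$ where $Q\ne0$, the
wire carries the value of $P/Q$.
\end{lemma}

\begin{IEEEproof}
Let $y$ be the input of some gate in the generic run. There are polynomials
$p,p_1,p_2,\ldots$ over $F$ of degree $s^{O(1)}$, with $p(y)\ne0$, such that the
outputs are $p_i/p$ at $y$ and at all specializations of $y$ where $p\ne0$.

This is clear for the ordinary gates. For the other three, let $t$ be the
degree of the monic solution $\Lambda$ at $y$, with $d=1$ for inversion. The
first $t$ columns of the system (\ref{eq:hankel}) are independent. Choose a
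nonzero $t\times t$ minor in them. Wherever it remains nonzero, the solution has
degree $t$ and is given by Cramer's rule. To preserve the decision of the gate,
include in $p$ also the numerator of a nonzero coefficient, if there is one, of
$m\bmod\Lambda$ (locator gate) or of $b\Lambda\bmod m$ (inversion gate).

Now substitute and clear denominators layer by layer. Each layer multiplies the
degrees by $s^{O(1)}$.
\end{IEEEproof}

\subsection{The Rank Measure}

Fix positive integers $\Delta$ and $C$. For an integer $L\ge1$, put
\[
A=410\,C\Delta L+2,\qquad k_0=2,\qquad k_{j+1}=8Ak_j^2.
\]
Since $k_{10\Delta}$ is a polynomial in $L$, we can fix $L$ such that
\[
D=2^L\ge k_{10\Delta}.
\]
Given $N$, let $M=2^\lambda$ be the largest power of two with $M^{9L}\le N$. We
take $N$ so large that $\lambda\ge4D^2$. Then $N\le M^{10L}$ and
$(D2^D)^{2D}\le M$. With $Z=M^{41CL}$, it follows that
\begin{equation}\label{eq:Z}
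Z\ge Ms^4,\qquad Z\ge(D2^D/\delta)^{2D}
\end{equation}
for all $s\le N^C$ and $\delta\ge N^{-1/D}$.

Define weights $w_1,\ldots,w_D$ with partial sums $W_i$ as follows. Start with
$W_0=0$. Let $w_i=\lambda$ if $W_{i-1}<\lambda$, and let
$w_i=-\lfloor\lambda/\sqrt2\rfloor$ otherwise. Then $0\le W_i<2\lambda$. For
each $i\in[D]$, introduce variables $X_{i,u}$, $u\in\{0,1\}^{|w_i|}$, said to be
of \emph{type} $i$.

Let $K$ be the algebraic closure of $F$, and let $E$ be $K$ or $K(x)$. Let
$\calR_E$ be $E[X]$ modulo all products of two variables of the same type,
squares included, and write $\calR=\calR_K$. Every $g\in\calR_E$ is a sum
$\sum_{I\subseteq[D]}g_I$, where the monomials of $g_I$ contain exactly the
types in $I$. It is a unit if and only if $g_\es\ne0$. We call $g$ \emph{affine}
if $g_I=0$ for $|I|\ge2$.

Arrange the coefficients of $g_I$ in a matrix whose rows are indexed by the
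monomials in the types of positive weight in $I$, and whose columns are indexed
by those in the types of negative weight. The relative rank \cite{LST} is
\[
\|g_I\|=\frac{\rank g_I}{\sqrt{\#\text{rows}\cdot\#\text{columns}}}\le1.
\]
It is subadditive and unchanged by nonzero scalars. For disjoint $I$ and $J$,
the matrix of $f_Ig_J$ is a Kronecker product, so
$\|f_Ig_J\|=\|f_I\|\,\|g_J\|$.

Suppose that $I$ has $a$ positive and $a'$ negative types, with $a+a'=j\ge1$.
Since $|2a^2-a'^2|\ge1$, we have $|a-a'/\sqrt2|\ge1/(2j)$. Hence
$|\sum_{i\in I}w_i|\ge\lambda/(2j)-j\ge\lambda/(4j)$, and the shape of the
matrix alone gives
\begin{equation}\label{eq:shape}
\|g_I\|\le M^{-1/(8|I|)}.
\end{equation}

The hard polynomial describes a stack. Let $T_i$ be a matrix with rows indexed
by $\{0,1\}^{W_{i-1}}$ and columns by $\{0,1\}^{W_i}$. Its nonzero entries are
$X_{i,u}$, placed at all positions $(v,vu)$ if $w_i>0$ and at all positions
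$(vu,v)$ if $w_i<0$. Let $\omega$ be the entry of the row vector
$T_1\cdots T_D$ at the all-zero string. The popped bits and the final stack
determine the pushed bits, and the pushed bits determine the popped bits. The
matrix of $\omega=\omega_{[D]}$ thus has full column rank, so
\begin{equation}\label{eq:omega}
\|\omega_{[D]}\|=2^{-W_D/2}>M^{-1}.
\end{equation}

\subsection{Thin Elements}

\begin{trivlist}\item{}{\bfseries Definition (Thin Element):}
An element $g\in\calR_E$ is \emph{$j$-thin} if $\|g_I\|\le Z^jM^{-A}$ for all
$I$ with $|I|\ge k_j$.
\end{trivlist}

Affine elements are $0$-thin, and $j$-thin elements are $(j+1)$-thin. For
$I\ne\es$, let $\pi$ range over the partitions of $I$ into nonempty blocks, and
put
\[
\langle g\rangle_I=\max_\pi\prod_{J\in\pi}\|g_J\|.
\]

\begin{lemma}\label{lem:steps}
Each of the following \emph{steps} turns $j$-thin elements into a $(j+1)$-thin
element:
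\begin{enumerate}
\item[(a)] forming an $E$-linear combination of at most $Z$ elements;
\item[(b)] passing from $g$ to any $f$ with $\|f_I\|\le Z\langle g\rangle_I$ for
all $I\ne\es$;
\item[(c)] applying a $K$-linear map $K(x)\to E$ to every coefficient of
$g\in\calR_{K(x)}$, provided that all these coefficients lie in
$q^{-1}K[x]_{<Z}$ for one nonzero polynomial $q$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part (a) is subadditivity. For (b), let $|I|\ge k_{j+1}$. If a partition has a
block of size at least $k_j$, its product is at most $Z^jM^{-A}$. Otherwise, it
has at least $8Ak_j$ blocks, and its product is at most $M^{-A}$ by
(\ref{eq:shape}). For (c), choose $Z$ points of $K$ that are not roots of $q$.
On $q^{-1}K[x]_{<Z}$, the given map is an $E$-linear combination of the
evaluations at these points, and evaluation does not increase rank.
\end{IEEEproof}

For a unit $g$, an element $f$ with $f_\es=0$, and $I\ne\es$, define
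\begin{align*}
(\Log g)_I&=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{J\in\pi}\frac{g_J}{g_\es},\\
(\Exp f)_I&=\sum_\pi\prod_{J\in\pi}f_J,
\end{align*}
with $(\Log g)_\es=0$ and $(\Exp f)_\es=1$. For units $g$ and $g'$, we have
\begin{equation}\label{eq:log}
\Log(gg')=\Log g+\Log g',\quad g=g_\es\Exp\Log g.
\end{equation}
Indeed, over the rationals, these operations are $\log(g/g_\es)$ and $\exp f$.
Each component of (\ref{eq:log}) is thus an identity with integer coefficients
in the normalized components, and it holds in every characteristic.

Since $I$ has at most $D^D\le Z$ partitions, $\Log$ and $\Exp$ are steps of
kind (b). By (\ref{eq:log}), a product of at most $Z$ units and inverses of
units takes three steps.

\subsection{The Effect of Truncation}

We view $\calR[x]$ as a subring of $\calR_{K(x)}$. For $q\in\calR[x]$ with
$q_\es\ne0$, the geometric series shows that the coefficients of $(1/q)_I$ have
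the common denominator $q_\es^{|I|+1}$. If $q$ is monic, they have degree at
most $-\deg q$.

The following lemma is the center of the proof. Its bound depends on neither
$t$ nor $\nu$. The method is to count the zeros and poles of a minor, a device
familiar from Wronskian arguments such as \cite{GK}.

\begin{lemma}[Truncation Lemma]\label{lem:trunc}
Let $b,m,\Lambda,\Gamma\in\calR[x]$, where $m$ is monic of degree $\nu>\deg b$,
$\Lambda$ is monic of degree $t\ge1$, and $\gcd(\Gamma_\es,\Lambda_\es)=1$. Let
$0<\delta\le1$, and assume that
\[
\deg(b\Lambda-\Gamma m)<d,\qquad t\le(1-\delta)(\nu-d).
\]
Then, for all $I\ne\es$,
\[
\|(\Gamma/\Lambda)_I\|\le(D2^D/\delta)^{2D}\,\langle b/m\rangle_I.
\]
\end{lemma}

\begin{IEEEproof}
We begin with an observation on matrices $G=G'+G''$ over $K(x)$. Suppose that,
at some point, the entries of $G'$ have pole order at most $\alpha$ and those of
$G''$ have pole order at most $\beta\ge\alpha$. (A zero counts as a pole of
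negative order, and the pole order at infinity is the degree.) Then every
$\rho\times\rho$ minor of $G$ has pole order at most
\begin{equation}\label{eq:minor}
\rho\alpha+(\beta-\alpha)\rank G''.
\end{equation}
To see this, expand the minor by linearity in its columns. Terms with more than
$\rank G''$ columns from $G''$ vanish.

Put $S=b/m$, $R=b\Lambda-\Gamma m$,
$U=(\Lambda_\es/\Gamma_\es)\,\Gamma/\Lambda$, and $V=1/U$. From $UV=1$ and
$U_\es=V_\es=1$, we get
\begin{equation}\label{eq:xi}
U_I+V_I+\Xi=0,\qquad \Xi=\sum_{\es\ne J\subsetneq I}U_JV_{I\setminus J}.
\end{equation}
Consider the matrix
\[
G=\Lambda_\es^2\,(\Gamma/\Lambda)_I=\Lambda_\es\Gamma_\es U_I.
\]
Its entries have the common denominator $\Lambda_\es^{|I|-1}$. It has two
decompositions,
\begin{align}
G&=-\Gamma_\es^2\,(\Lambda/\Gamma)_I-\Lambda_\es\Gamma_\es\,\Xi,\label{eq:finite}\\
G&=-\Lambda_\es^2\,\big(R/(\Lambda m)\big)_I+\Lambda_\es^2\,S_I.\label{eq:infinite}
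\end{align}
Let $\rho=\rank G$, and let $h\in K(x)$ be a nonzero $\rho\times\rho$ minor of
$G$ (with $h=1$ if $\rho=0$).

At a root of $\Lambda_\es$ of multiplicity $e$, the first term of
(\ref{eq:finite}) has no pole, since $\Gamma_\es$ does not vanish there. The
second term therefore has pole order at most $(|I|-1)e$. By (\ref{eq:minor}),
$h$ has pole order at most $(|I|-1)e\rank\Xi$ at this root. It has no other
finite poles, so
\[
\deg h\ge-(|I|-1)\,t\rank\Xi.
\]

Put $\sigma=\nu-d-t+1$, and note that $\sigma>\delta t$. The first term of
(\ref{eq:infinite}) has degree at most $2t+(d-1)-t-\nu=-\sigma$, and the second
has degree at most $2t$. By (\ref{eq:minor}) at infinity,
\[
\deg h\le-\rho\sigma+(2t+\sigma)\rank S_I.
\]
Comparing the two bounds and dividing by $\sigma$ yields
\[
\|U_I\|\le\frac3\delta\,\|S_I\|+\frac{|I|-1}\delta\,\|\Xi\|.
\]

Let $\mu_I=\max\{\|U_I\|,\|V_I\|\}$. With (\ref{eq:xi}), we obtain
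\[
\mu_I\le\frac3\delta\,\|S_I\|
 +\frac D\delta\sum_{\es\ne J\subsetneq I}\mu_J\,\mu_{I\setminus J}.
\]
Both $\|S_I\|$ and $\langle S\rangle_J\langle S\rangle_{I\setminus J}$ are at
most $\langle S\rangle_I$, and $3+D(2^D-2)\le D2^D$. Induction on $|I|$ now
gives $\mu_I\le(D2^D/\delta)^{2|I|-1}\langle S\rangle_I$.
\end{IEEEproof}

\subsection{The Untruncated Problem}

For $y=(y_0,\ldots,y_{2t})$, let $H_j(y)=\det(y_{i+i'})_{0\le i,i'<j}$, with
$H_0=1$, and let
\[
\Phi_t(y)=H_{t+1}(y)/H_t(y)
\]
whenever $H_t(y)$ is a unit. This is a discrepancy in the sense of the
Berlekamp-Massey algorithm; see (\ref{eq:disc}) below. We identify
$y\in\calR^{2t+1}$ with the $K$-linear map $x^i\mapsto y_i$.

Ferman \cite{Ferman} degenerates Hankel determinants into continuants. We use a
different degeneration, which squares many elements at once.

\begin{lemma}[Squaring Lemma]\label{lem:square}
Let $y\in K^{2t+1}$ and $u_1,\ldots,u_k\in\calR$. Let $c_1,\ldots,c_k\in K$ be
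nonzero, and let $\beta_1,\ldots,\beta_k\in K$ be distinct. Define
\[
\tilde y(g)=y(g)+\sum_{i=1}^kc_iu_i^2\,g(\beta_i),\qquad\deg g\le2t.
\]
If $H_t(\tilde y)$ is a unit, then $\Phi_t(\tilde y)$ lies in the closure of the
set of values $\Phi_{t+k}(y')$, where the entries of $y'$ lie in the $K$-span of
$1,u_1,\ldots,u_k$.
\end{lemma}

\begin{IEEEproof}
Let $P=\prod_i(x-\beta_i)$ and $P_i=P/(x-\beta_i)$. By partial fractions, the
polynomials $P_i^2$ and $P_iP$ form a basis of $K[x]_{<2k}$. For nonzero
$\eta\in K$, we can thus define $y'$ by
\[
y'(P_i^2)=\frac{-1}{c_i\eta^2},\quad y'(P_iP)=\frac{u_i}\eta,\quad
y'(P^2g)=y(g).
\]
Consider the Gram matrix of the form $(g,g')\mapsto y'(gg')$ in the basis
$\eta P_1,\ldots,\eta P_k,P,xP,\ldots,x^tP$. The last basis element is monic of
degree $t+k$, and the others span $K[x]_{<t+k}$. Hence $\Phi_{t+k}(y')$ is the
determinant of this matrix divided by the minor that omits its last row and
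column.

For $i\ne j$ and $\deg g\le t$, we have
\begin{align*}
P_iP_j&=(P_iP-P_jP)/(\beta_i-\beta_j),\\
P_iPg&=g(\beta_i)P_iP+P^2\,\frac{g-g(\beta_i)}{x-\beta_i}.
\end{align*}
It follows that the entries of the Gram matrix are polynomials in $\eta$. At
$\eta=0$, the upper left block is diagonal with entries $-1/c_i$, the entry for
$\eta P_i$ and $gP$ is $u_ig(\beta_i)$, and the entry for $gP$ and $g'P$ is
$y(gg')$. The Schur complement of the upper left block is then the Hankel matrix
of $\tilde y$. The quotient of the two determinants is therefore a rational
function of $\eta$ that is regular at $0$, with value $\Phi_t(\tilde y)$.
\end{IEEEproof}

\begin{corollary}\label{cor:hard}
If the characteristic is not two, then $\omega$ lies in the closure of the set
of values $\Phi_N(y)$, where $y$ has affine entries.
\end{corollary}

\begin{IEEEproof}
For $0\le\ell\le L$, split $T_1,\ldots,T_D$ into consecutive groups of $2^\ell$
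matrices and multiply each group. These products have at most $v=DM^4$ entries
in all. Let $\calA_\ell$ be the $K$-span of $1$ and these entries, and let
$\calC(t,\ell)$ be the closure of the set of values $\Phi_t(y)$ with
$y\in\calA_\ell^{2t+1}$.

Since $2uu'=(u+u')^2-u^2-u'^2$, the space $\calA_{\ell+1}$ lies in the span of
$1$ and at most $v^2$ squares of elements of $\calA_\ell$. Thus every
$\tilde y\in\calA_{\ell+1}^{2t+1}$ is a vector over $K$ plus at most $v^2$ terms
of the form $u^2$ times a vector over $K$. In each of these terms, write the
vector as a combination of evaluations at $2t+1$ points, using new points every
time. This puts $\tilde y$ in the form of Lemma~\ref{lem:square} for any
$k\ge(2t+1)v^2$, where unneeded terms get $c_i=1$ and $u_i=0$. Hence
\[
\calC(t,\ell+1)\subseteq\calC(t',\ell)
\quad\text{if }2t'+1\ge(2t+1)(1+2v^2).
\]
Now $\omega\in\calC(0,L)$ because $\Phi_0(y)=y_0$. Since
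$(1+2v^2)^L\le M^{9L}\le N$, we conclude that $\omega\in\calC(N,0)$.
\end{IEEEproof}

\section{Proof of the Lower Bounds}\label{sec:proof}

\begin{proposition}\label{prop:thin}
Let $\varphi\in F(z)$ be a wire in the generic run of a $\delta$-circuit of
depth at most $\Delta$ and size $s\le N^C$, where $\delta\ge N^{-1/D}$. Let
$\zeta$ be a vector of affine elements of $\calR$ such that $\varphi$ is regular
at the point $\zeta_\es$. Then
\begin{equation}\label{eq:small}
\|\varphi(\zeta)_{[D]}\|\le M^{-2}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Consider a truncated gate that answers in the generic run, with
$t=\deg\Lambda\ge1$. Write $b\Lambda=\Gamma m+R$ with $\deg R<d$. The
coefficients of $\Gamma$ and $R$ are polynomials in the wires, and
$\deg\Gamma<t$. A common factor of $\Gamma$ and $\Lambda$ could be cancelled
from this equation, contrary to the minimality of $\Lambda$. So their resultant
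is nonzero.

Since (\ref{eq:small}) is a closed condition, it suffices to prove it for
$\zeta_\es$ in a nonempty open set. We may thus assume that all wires are regular
at $\zeta_\es$, and that neither a nonzero wire nor one of these resultants
vanishes there. Substituting $\zeta$ for $z$ then maps every wire to zero or to a
unit of $\calR$, and it preserves all polynomial relations between wires.

We claim that the outputs of every gate are obtained from its inputs and from
constants in at most ten successive steps of Lemma~\ref{lem:steps}. Constant
outputs need no steps. This covers zero tests, gates whose condition fails, and
solutions of degree zero. It also covers locator gates with fixed $m$, because
the monic divisors of $m\in F[x]$ over $F(z)$ lie in $F[x]$. Linear combinations
take one step, and products and quotients take three. Three cases remain.

\emph{Locator gate with given roots.} The output is a product of some of the
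factors $x-\beta_i$ of $m$. Forming the factors, multiplying them, and reading
off the coefficients takes five steps.

For the other two cases, let $\Pi_q:K(x)\to K(x)$ be the $K$-linear map that
keeps only the partial fractions belonging to the roots of $q\in K[x]$.

\emph{Inversion gate.} The output $c$ satisfies $cb+um=1$ for some
$u\in\calR[x]$. Thus $b_\es$ and $m_\es$ are coprime, and $1/(bm)=c/m+u/b$. The
coefficients of $c/m$ have negative degree and have poles only at the roots of
$m_\es$, where those of $u/b$ have none. Hence
\[
c=m\cdot\Pi_{m_\es}\big(1/(bm)\big).
\]
Assembling $b$ and $m$ takes one step, $1/(bm)$ three, the projection one, the
product with $m$ three, and reading off the coefficients one.

\emph{Truncated gate.} We obtain $b/m$ in four steps. By
Lemma~\ref{lem:trunc} and (\ref{eq:Z}), passing to $\Gamma/\Lambda$ is one step
of kind (b). Next, $\Log(\Gamma/\Lambda)=\Log\Gamma-\Log\Lambda$. As $\Lambda$
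is monic, the coefficients of $\Log\Lambda$ have negative degree. They have poles
only at the roots of $\Lambda_\es$, where those of $\Log\Gamma$ have none. As in
a Wiener-Hopf factorization, it follows that
\[
\Lambda=\Lambda_\es\Exp\big(-\Pi_{\Lambda_\es}\Log(\Gamma/\Lambda)\big).
\]
This takes three more steps, and reading off the coefficients takes one.

In every use of (c) above, the coefficients have a common denominator over which
their numerators have degree at most $2(D+1)s<Z$. The claim follows.

The inputs are $0$-thin, so every wire is $10\Delta$-thin. Since
$D\ge k_{10\Delta}$ and $Z^{10\Delta}M^{-A}=M^{-2}$, we obtain (\ref{eq:small}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Suppose that a circuit of size $s\le\tau^C$ and depth at most $\Delta$ solves the
problem. Its generic output satisfies (\ref{eq:hankel}). Indeed, by
Lemma~\ref{lem:generic}, the left side of each equation times $Q^2$ is a
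polynomial of degree $s^{O(\Delta)}$ that vanishes on $F^n$. For large enough
$C'$, this degree is less than $|F|$, so the polynomial is zero. The generic
output is nonzero, since there is an input $b\ne0$ over $F$ with $Q\ne0$.

We next obtain, for generic $b$, a nonzero $\Lambda$ of degree at most $\tau$
that satisfies (\ref{eq:hankel}) for $0\le j<\tau$. If $\tau=n-d$, this is the
output itself. Otherwise $\tau=d-1$, and we use an inversion gate to run the
circuit on $b^{-1}\bmod m$. This input is again generic, because inversion is a
birational involution. Let $\Lambda'$ be the output, and put
$\Lambda=b^{-1}\Lambda'\bmod m$. Then $\Lambda\ne0$ and $\deg\Lambda\le\tau$.
Moreover, $b\Lambda\bmod m=\Lambda'$ has degree less than $n-\tau$, as required.

Since $2\tau+1\le n$, the forms $S_0,\ldots,S_{2\tau}$ are independent. Thus
$H_\tau(S_0,\ldots,S_{2\tau})\ne0$, which forces $\Lambda_\tau\ne0$. A column
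operation in the Hankel matrix of order $\tau+1$ gives
\begin{equation}\label{eq:disc}
\Phi_\tau(S_0,\ldots,S_{2\tau})
 =\frac1{\Lambda_\tau}\sum_{i=0}^\tau\Lambda_iS_{\tau+i}.
\end{equation}
So this function is a wire in the generic run of a $\delta$-circuit of depth
$\Delta+O(1)$ and size $\tau^{O(C)}$.

Choose the parameters of Section~\ref{sec:elements} for these larger values of
$\Delta$ and $C$, with $N=\tau$, and put $\varepsilon=1/D$. Every vector $y$ with
affine entries equals $(S_0,\ldots,S_{2\tau})$ for some $b$ with affine
coefficients. By Proposition~\ref{prop:thin}, $\|\Phi_N(y)_{[D]}\|\le M^{-2}$
whenever $\Phi_N(y)$ is defined. By Corollary~\ref{cor:hard}, the same bound
holds for $\omega$, contrary to (\ref{eq:omega}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:imm}]
Put $\varepsilon=1/D$, and suppose that such a circuit exists. As above,
Lemma~\ref{lem:generic} shows that the generic run computes the matrix product.
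Multiplying $T_1,\ldots,T_D$ in a balanced order gives a formula for $\omega$
with two-input gates and depth $e\le L(2\lambda+1)$. By Ben-Or and Cleve
\cite{BC}, the value of a formula of depth $e$ is an entry of a product of at
most $4^e$ matrices of size $3\times3$ with affine entries. Here
$4^e\le(4M^4)^L\le N$. After padding with identity matrices,
Proposition~\ref{prop:thin} contradicts (\ref{eq:omega}). The case $\delta=0$ in
characteristic two is completed in the appendix.
\end{IEEEproof}

\section{Conclusion}

Over large fields of characteristic other than two, the Partial-Inverse Problem
has no arithmetic reduction of polynomial size and constant depth to its two
applications together with its truncation by $\delta=\nu^{-o(1)}$. Truncation by
$\nu^{-\gamma}$, on the other hand, loses nothing.

We have not proved a lower bound for Reed-Solomon decoding itself, nor for
truncated gates with constant $\delta$. By Theorem~\ref{thm:imm}, a bound for the
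locator gates or for these truncated gates cannot come from such a reduction from
iterated matrix multiplication. We also leave open whether
Theorem~\ref{thm:main} holds in characteristic two.

\section*{Appendix: Extension to Untruncated Gates\\ in Characteristic Two}

We show that, in characteristic two, Proposition~\ref{prop:thin} holds also for
$\delta=0$. This completes the proof of Theorem~\ref{thm:imm}, and it explains
why our measure cannot prove Theorem~\ref{thm:main} in this characteristic. The
reason is a weakness of symmetric determinants, related to the one found in
\cite{GMT}.

\begin{lemma}\label{lem:sym}
In characteristic two, let $B$ be a symmetric $t\times t$ matrix over $\calR_E$
with $j$-thin entries, where $t\le N^C$ and $B_\es$ is invertible. Then
$\Log\det B$ is $(j+1)$-thin.
\end{lemma}

\begin{IEEEproof}
Let $Y=B_\es^{-1}$. The series for the trace of the logarithm gives
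\[
(\Log\det B)_I=\sum(-1)^{r-1}\tr(YB_{J_1}\cdots YB_{J_r}),
\]
where the sum is over the cyclically ordered partitions $(J_1,\ldots,J_r)$ of
$I$. This identity has integer coefficients and thus holds in every
characteristic. By symmetry, reversing the cyclic order does not change the
trace. For $r\ge3$, reversal has no fixed points, so these terms cancel in
pairs.

What remains is a linear combination of at most $t^2+2^Dt^4\le Z$ terms. Each is
a component of one entry of $B$ or a product of two such components. If
$|I|\ge k_{j+1}\ge2k_j$, then each term has a factor with at least $k_j$ types.
\end{IEEEproof}

Now let a $0$-truncated gate return $\Lambda$ of degree $t\ge1$ in the generic
run. Let $H$ and $H'$ be the $t\times t$ matrices with entries $S_{i+j}$ and
$S_{i+j+1}$. Since $t\le\nu-d$, the expansion of the reduced fraction
$\Gamma/\Lambda$ begins with $S_0,\ldots,S_{2t-1}$. By Kronecker's theorem, the
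Hankel matrix of order $t$ of a reduced proper fraction with a denominator of
degree $t$ is nonsingular. Thus $\det H\ne0$, and we may assume that it does not
vanish at $\zeta_\es$.

By (\ref{eq:hankel}), $H'$ is $H$ times the companion matrix of $\Lambda$. Hence
$\Lambda=\det(xH-H')/\det H$, that is,
\[
\Lambda=\Lambda_\es\Exp\big(\Log\det(xH-H')-\Log\det H\big).
\]
Both matrices are symmetric. Their entries are obtained in six steps: four for
$b/m$, one for the $S_j$, and one linear combination. Lemma~\ref{lem:sym}, the
difference, $\Exp$, and reading off the coefficients add four more. The gate
therefore turns $j$-thin inputs into $(j+10)$-thin outputs, which is all that the
proof of Proposition~\ref{prop:thin} requires.

\begin{thebibliography}{10}

\bibitem{YL}
J.-H.~Yu and H.-A.~Loeliger, ``Reverse Berlekamp-Massey decoding,''
arXiv:1301.7236, 2013.

\bibitem{Massey}
J.~L.~Massey, ``Shift-register synthesis and BCH decoding,''
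\emph{IEEE Trans.\ Information Theory}, vol.~15, pp.~122--127, 1969.

\bibitem{AW}
R.~Andrews and A.~Wigderson, ``Constant-depth arithmetic circuits for linear
algebra problems,'' arXiv:2404.10839, 2024.

\bibitem{BKRRSS}
S.~Bhattacharjee, M.~Kumar, S.~S.~Rai, V.~Ramanathan, R.~Saptharishi, and
S.~Saraf, ``Constant-depth circuits for polynomial GCD over any
characteristic,'' arXiv:2506.23220, 2025.

\bibitem{Ferman}
A.~Ferman, ``The complete extended Euclidean scheme is not in piecewise
arithmetic $\mathrm{AC}^0$,'' arXiv:2608.01987, 2026.

\bibitem{LST}
N.~Limaye, S.~Srinivasan, and S.~Tavenas, ``Superpolynomial lower bounds against
low-depth algebraic circuits,'' \emph{Proc.\ IEEE Symp.\ on Foundations of
Computer Science}, 2021.

\bibitem{Forbes}
M.~A.~Forbes, ``Low-depth algebraic circuit lower bounds over any field,''
\emph{Proc.\ Computational Complexity Conference}, LIPIcs, vol.~300,
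pp.~31:1--31:16, 2024.

\bibitem{GK}
V.~Guruswami and S.~Kopparty, ``Explicit subspace designs,''
\emph{Combinatorica}, vol.~36, pp.~161--185, 2016.

\bibitem{BC}
M.~Ben-Or and R.~Cleve, ``Computing algebraic formulas using a constant number
of registers,'' \emph{SIAM J.\ Computing}, vol.~21, pp.~54--58, 1992.

\bibitem{GMT}
B.~Grenet, T.~Monteil, and S.~Thomass\'e, ``Symmetric determinantal
representations in characteristic 2,'' \emph{Linear Algebra and its
Applications}, vol.~439, pp.~1364--1381, 2013.

\end{thebibliography}
\end{document}
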